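\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sO}{\mathcal{O}}

\title{A short proof of the complexity of Proximal augmented Lagrangian
with nonlinear equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xie and Wright that the Proximal
augmented Lagrangian method (Proximal AL) finds an $\epsilon$ first-order
point of a nonconvex equality constrained problem in
$\sO(1/\epsilon^{2-\eta})$ outer iterations, for any $\eta\in[0,2]$. We
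compare each multiplier iterate with the least-squares multiplier at the
same primal point. This comparison bounds both the multipliers and the
accumulated constraint violation, and reduces the theorem to two
inequalities between partial sums. No Lyapunov function is constructed, and
the only induction hypothesis is that the iterates lie in a fixed level set.
The algorithm, the inexactness conditions and the level set are those of the
original theorem. Our penalty threshold and iteration bound are no larger
than the original ones.
\end{abstract}

\section{Introduction}

Normalization and orthogonality requirements, among many others, lead to
problems of the form
\begin{equation}\label{eq:prob}
\min\ f(x)\quad\mbox{subject to}\quad c(x)=0.
\end{equation}
Here $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are twice continuously
differentiable, and no convexity is assumed. We write $\nabla c(x)$ for the
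$n\times m$ matrix with columns $\nabla c_i(x)$. The augmented Lagrangian
(AL) with penalty parameter $\rho$ is
\[
\sL_\rho(x,\lambda)\triangleq f(x)+\lambda^Tc(x)+\frac{\rho}{2}\|c(x)\|^2 .
\]
Approximate optimality is measured through $\sL_0$, as in \cite{XW}.

\begin{definition}[$\epsilon$-1o]
A point $x$ is an $\epsilon$-1o solution of \eqref{eq:prob} when some
$\lambda\in\R^m$ satisfies
\begin{equation}\label{eq:test}
\|\nabla_x\sL_0(x,\lambda)\|\le\epsilon,\qquad \|c(x)\|\le\epsilon .
\end{equation}
\end{definition}

\begin{definition}[$\epsilon$-2o]
A point $x$ is an $\epsilon$-2o solution of \eqref{eq:prob} when some
$\lambda\in\R^m$ satisfies both \eqref{eq:test} and
$d^T\nabla^2_{xx}\sL_0(x,\lambda)d\ge-\epsilon\|d\|^2$ for all $d$ with
$\nabla c(x)^Td=0$.
\end{definition}

We study Rockafellar's proximal form \cite{Roc} of the multiplier method of
Hestenes \cite{Hes} and Powell \cite{Pow}.

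\begin{algo}[Proximal AL]\label{alg}
Given $x_0$, $\lambda_0$ and fixed $\rho,\beta>0$, repeat for
$k=0,1,2,\dots$
\begin{enumerate}
\item Let $x_{k+1}$ approximately minimize
$\psi_k(x)\triangleq\sL_\rho(x,\lambda_k)+\frac{\beta}{2}\|x-x_k\|^2$.
\item Set $\lambda_{k+1}=\lambda_k+\rho\,c(x_{k+1})$.
\end{enumerate}
\end{algo}

\subsection{Complexity measures}

Our subject is \emph{outer iteration complexity}: the number of passes
through Algorithm~\ref{alg} needed to produce an $\epsilon$-1o or
$\epsilon$-2o solution. Bounds on inner iterations or Hessian-vector
products come from combining this count with a guarantee for the solver used
in Step~1; see Remark~\ref{rem}(ii).

\subsection{Related work}

\paragraph{Proximal AL for nonconvex optimization.}
Xie and Wright \cite[Theorem~2]{XW} proved that, with
$\beta=\epsilon^\eta/2$ and $\rho=\Omega(1/\epsilon^\eta)$,
Algorithm~\ref{alg} finds an $\epsilon$-1o solution in
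$\sO(1/\epsilon^{2-\eta})$ outer iterations. They assume regularity only on
one level set, so they must also prove that the iterates never leave it.

Their proof subtracts consecutive optimality conditions to bound
$\|\lambda_{k+1}-\lambda_k\|$. Following Hong, Hajinezhad and Zhao
\cite{HHZ}, it then uses the Lyapunov function
$\sL_\rho(x_k,\lambda_k)+\frac{\beta}{4}\|x_k-x_{k-1}\|^2$. A simultaneous
induction controls the primal iterates, the multipliers and the Lyapunov
values. Finally, both residuals are estimated at an index where two
consecutive steps are short. Later analyses of linearized AL methods, by El
Bourkhissi and Necoara \cite{EN} and by Liu, Deng, Wang and Wen \cite{LDWW},
also use a Lyapunov function with a memory term and establish several
invariants together. We know of no earlier simplification of the proof for
Algorithm~\ref{alg} itself.

\paragraph{AL with varying parameters.}
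He, Lu and Pong \cite{HLP} and Liu and O'Neill \cite{LO} project the
multipliers onto a bounded set and allow the penalty parameter to grow.
Adeoye, Latafat and Bemporad \cite{ALB} start from a feasible point, allow
the penalty parameter to grow, and drive the proximal weight to zero. These
changes give other ways to control the multipliers, but the resulting
theorems do not cover Algorithm~\ref{alg}.

\paragraph{Control of multipliers by primal variables.}
The principle that primal descent should pay for dual ascent is standard in
nonconvex multiplier methods \cite{LP,HHZ,BST,WYZ}, and our proof rests on
it too. The least-squares multiplier is the basis of Fletcher's exact
penalty function \cite{Fle}, which Goyens, Eftekhari and Boumal \cite{GEB}
used to obtain complexity bounds for a different algorithm. The Lipschitz
estimate we need for it is a case of Wedin's perturbation theory \cite{Wed};
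we include its brief proof.

\subsection{Contributions}

We prove \cite[Theorem~2]{XW} in full, together with its second-order
corollary, using only elementary linear algebra and inequalities. There are
three simplifications.
\begin{enumerate}
\item We use the optimality condition at one iterate at a time. It says that
$\lambda_k$ is close to $\mu(x_k)$, where $\mu$ is a fixed bounded Lipschitz
map. This controls both the size and the increments of the multipliers.
\item We sum the decrease condition before estimating anything. The sum is
valid wherever the iterates lie, so the Lyapunov function disappears and the
induction carries one assertion instead of three.
\item The inequality that closes the induction also bounds the sums of
squared steps and squared constraint violations. Convergence and complexity
are read off from these two series, with no further multiplier estimate.
\end{enumerate}
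From \cite{XW} we retain the level set, the use of Young's inequality to
reach it, the estimate for the first iteration, and the passage from first
to second order. All of these steps are proved below.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and hypotheses,
Section~\ref{sec:outer} contains the whole proof, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Vector norms are Euclidean and matrix norms are spectral. We set
$\Delta x_k\triangleq x_k-x_{k-1}$. If $\|Av\|\ge\sigma\|v\|$ for all $v$,
with $\sigma>0$, we write $A^+\triangleq(A^TA)^{-1}A^T$. The singular value
decomposition gives $\|A^+\|\le1/\sigma$ and
$\|(A^TA)^{-1}\|\le1/\sigma^2$.

\paragraph{Assumptions.}
Our three standing hypotheses come from \cite{XW}.

\begin{assumption}\label{as:level}
For some $\rho_0\ge0$, every sublevel set of
$Q(x)\triangleq f(x)+\frac{\rho_0}{2}\|c(x)\|^2$ is compact or empty.
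\end{assumption}

Being continuous, $Q$ then attains its minimum, which we denote by $\bar L$.

\begin{assumption}\label{as:upper}
There is a constant $\bar U$ such that $\|c(x)\|\le1$ implies
$f(x)\le\bar U$.
\end{assumption}

Fix the initial multiplier $\lambda_0$ and a constant $C_0>0$, and put
\begin{equation}\label{eq:alpha}
\hat\alpha\triangleq7\bar U+7C_0-6\bar L+13\|\lambda_0\|^2+2,
\qquad S\triangleq\{x\mid Q(x)\le\hat\alpha\}.
\end{equation}

\begin{assumption}\label{as:reg}
There are positive constants $M_f,L_f,L_c,\sigma$ such that, for all
$x,y\in S$ and $v\in\R^m$,
\begin{align*}
\|\nabla f(x)\|&\le M_f, & \|\nabla f(x)-\nabla f(y)\|&\le L_f\|x-y\|,\\
\|\nabla c(x)v\|&\ge\sigma\|v\|, & \|\nabla c(x)-\nabla c(y)\|&\le L_c\|x-y\|.
\end{align*}
\end{assumption}

Let $D_S$ be the diameter of $S$, and let
$\ell\triangleq L_f+L_cM_f/\sigma$. None of these constants depends on
$\epsilon$, $\beta$ or $\rho$.

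\section{Outer iteration complexity of Proximal AL}\label{sec:outer}

As in \cite{XW}, the approximate minimization in Step~1 is required to
satisfy, for all $k\ge1$,
\begin{align}
\nabla_x\sL_\rho(x_k,\lambda_{k-1})+\beta\Delta x_k&=r_k,\label{eq:stat}\\
\sL_\rho(x_k,\lambda_{k-1})+\frac{\beta}{2}\|\Delta x_k\|^2
&\le\sL_\rho(x_{k-1},\lambda_{k-1}),\label{eq:decr}
\end{align}
where $r_k$ is an error vector. By Step~2,
$\nabla_x\sL_\rho(x_k,\lambda_{k-1})=\nabla_x\sL_0(x_k,\lambda_k)$, so
\eqref{eq:stat} gives
\begin{equation}\label{eq:res}
\|\nabla_x\sL_0(x_k,\lambda_k)\|\le e_k\triangleq\beta\|\Delta x_k\|+\|r_k\|.
\end{equation}

Our first lemma does not involve the algorithm. For $x\in S$, define the
least-squares multiplier
\[
\mu(x)\triangleq-\nabla c(x)^+\nabla f(x),
\qquad\mbox{so that}\qquad \|\mu(x)\|\le M_f/\sigma .
\]

\begin{lemma}[Least-squares multiplier]\label{lm:mu}
Under Assumption~\ref{as:reg}, for all $x,y\in S$ and $\lambda\in\R^m$,
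\[
\sigma\|\lambda-\mu(x)\|\le\|\nabla_x\sL_0(x,\lambda)\|,
\qquad
\sigma\|\mu(y)-\mu(x)\|\le2\ell\,\|x-y\|.
\]
\end{lemma}

\begin{proof}
Let $A=\nabla c(x)$ and $B=\nabla c(y)$. The identity
$\lambda-\mu(x)=A^+(\nabla f(x)+A\lambda)$ gives the first bound. The vector
$p=\nabla f(y)+B\mu(y)$ is the orthogonal projection of $\nabla f(y)$ onto
the null space of $B^T$, so $B^Tp=0$ and $\|p\|\le M_f$. Taking
$\lambda=\mu(y)$ in the identity therefore yields
\[
\mu(y)-\mu(x)=A^+\big[\nabla f(x)-\nabla f(y)+(A-B)\mu(y)\big]
+(A^TA)^{-1}(A-B)^Tp .
\]
Each of the two terms has norm at most $(\ell/\sigma)\|x-y\|$.
\end{proof}

The second lemma concerns the partial sums
\[
X_K\triangleq\frac{\beta}{4}\sum_{k=1}^K\|\Delta x_k\|^2,
\qquad
Y_K\triangleq\rho\sum_{k=2}^K\|c(x_k)\|^2\qquad(Y_1=0).
\]

\begin{lemma}[Boundedness and summability]\label{lm:sum}
Let Assumptions~\ref{as:level}--\ref{as:reg} hold. Let Algorithm~\ref{alg}
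satisfy \eqref{eq:stat} and \eqref{eq:decr}, with $\|r_k\|\le1$ for all $k$
and $\sum_{k\ge1}\|r_k\|^2\le R<\infty$. Suppose that
\begin{equation}\label{eq:rho}
\rho\ge\max\left\{\frac{32(\ell+\beta)^2}{\sigma^2\beta},\
\frac{(M_f+\beta D_S+1)^2}{2\sigma^2}+\rho_0,\
\frac{16R}{\sigma^2},\ 3\rho_0,\ 1\right\}
\end{equation}
and $\|c(x_0)\|^2\le\min\{C_0/\rho,1\}$. Then, for all $K\ge1$,
\[
x_K\in S,\qquad \sigma\|\lambda_K\|\le M_f+\beta D_S+1,\qquad
\max\{X_K,Y_K\}\le\hat\alpha-\bar L .
\]
\end{lemma}

\begin{proof}
Young's inequality
$|\lambda^Tc|\le\frac t2\|c\|^2+\frac1{2t}\|\lambda\|^2$ shows that, for all
$x$, $\lambda$ and $t>0$,
\begin{equation}\label{eq:young}
Q(x)+\frac{\rho-\rho_0-t}{2}\|c(x)\|^2
\le\sL_\rho(x,\lambda)+\frac{\|\lambda\|^2}{2t}.
\end{equation}

\emph{The first iteration.}
Put $U=\bar U+C_0$. The condition on $x_0$ gives
$f(x_0)+\rho\|c(x_0)\|^2\le U$. Hence $\bar L\le Q(x_0)\le U$, and Young's
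inequality with $t=\rho\ge1$ gives
$\sL_\rho(x_0,\lambda_0)\le U+\frac12\|\lambda_0\|^2$. By \eqref{eq:decr},
the same bound holds for $\sL_\rho(x_1,\lambda_0)$. Since
$\rho\ge\max\{3\rho_0,1\}$, \eqref{eq:young} with $t=\rho/3$ yields
\[
Q(x_1)+\frac{\rho}{6}\|c(x_1)\|^2\le U+2\|\lambda_0\|^2\le\hat\alpha .
\]
Thus $x_0,x_1\in S$, and
\begin{equation}\label{eq:start}
\sL_\rho(x_0,\lambda_0)+\rho\|c(x_1)\|^2
\le U+\tfrac12\|\lambda_0\|^2+6\big(U+2\|\lambda_0\|^2-\bar L\big)
\le\hat\alpha-2 .
\end{equation}

\emph{Summation.}
Step~2 gives
$\sL_\rho(x_k,\lambda_k)=\sL_\rho(x_k,\lambda_{k-1})+\rho\|c(x_k)\|^2$.
Summing \eqref{eq:decr} over $k=1,\dots,K$ and using \eqref{eq:start}, we
get
\begin{equation}\label{eq:A}
\sL_\rho(x_K,\lambda_K)\le\hat\alpha-2-2X_K+Y_K
\qquad\mbox{for all }K\ge1 .
\end{equation}

\emph{Induction.}
Suppose that $x_0,\dots,x_K\in S$ for some $K\ge1$. By Lemma~\ref{lm:mu} and
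\eqref{eq:res},
\begin{equation}\label{eq:track}
\sigma\|\lambda_k-\mu(x_k)\|\le e_k,\qquad 1\le k\le K .
\end{equation}
The Lipschitz bound for $\mu$ then gives, for $2\le k\le K$,
\[
\sigma\rho\|c(x_k)\|=\sigma\|\lambda_k-\lambda_{k-1}\|
\le2\ell\|\Delta x_k\|+e_k+e_{k-1}.
\]
By Minkowski's inequality,
\[
\sigma\rho\Big(\sum_{k=2}^K\|c(x_k)\|^2\Big)^{1/2}
\le2(\ell+\beta)\Big(\sum_{k=1}^K\|\Delta x_k\|^2\Big)^{1/2}+2\sqrt R .
\]
Squaring, dividing by $\sigma^2\rho$ and using \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:B}
Y_K\le\frac{8(\ell+\beta)^2}{\sigma^2\rho}\sum_{k=1}^K\|\Delta x_k\|^2
+\frac{8R}{\sigma^2\rho}\le X_K+\frac12 .
\end{equation}
From \eqref{eq:track} we also have
$\sigma\|\lambda_K\|\le M_f+e_K\le M_f+\beta D_S+1$, so
$\|\lambda_K\|^2\le2(\rho-\rho_0)$ by \eqref{eq:rho}. Now apply
\eqref{eq:young} with $t=\rho-\rho_0$, then \eqref{eq:decr}, and finally
\eqref{eq:A} with \eqref{eq:B}:
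\begin{equation}\label{eq:close}
\bar L\le Q(x_{K+1})\le\sL_\rho(x_{K+1},\lambda_K)+1
\le\sL_\rho(x_K,\lambda_K)+1\le\hat\alpha-\Big(X_K+\frac12\Big).
\end{equation}
Hence $x_{K+1}\in S$, which closes the induction. The same line shows that
$X_K+\frac12\le\hat\alpha-\bar L$, and by \eqref{eq:B} this bounds $Y_K$ as
well.
\end{proof}

\paragraph{First-order complexity.}
Let $T_\epsilon$ be the first $k\ge1$ for which $(x_k,\lambda_k)$ satisfies
\eqref{eq:test}. Let $\hat T_\epsilon$ be the first $k\ge1$ for which $x_k$
is an $\epsilon$-1o solution, so that $\hat T_\epsilon\le T_\epsilon$.

\begin{theorem}[First-order complexity]\label{thm:main}
Let Assumptions~\ref{as:level}--\ref{as:reg} hold, and let
$\epsilon\in(0,1]$ and $\eta\in[0,2]$. Let Algorithm~\ref{alg} satisfy
\eqref{eq:stat} and \eqref{eq:decr}, with $\|r_k\|\le\epsilon/2$ for all $k$
and $\sum_{k\ge1}\|r_k\|^2\le R<\infty$. Suppose that
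$\beta=\epsilon^\eta/2$, that $\rho$ satisfies \eqref{eq:rho}, and that
$\|c(x_0)\|^2\le\min\{C_0/\rho,1\}$.
\begin{itemize}
\item[(i)] The sequence $\{(x_k,\lambda_k)\}$ has a limit point, and every
limit point $(x^*,\lambda^*)$ satisfies
\[
\nabla f(x^*)+\nabla c(x^*)\lambda^*=0,\qquad c(x^*)=0 .
\]
\item[(ii)] With
$\Gamma\triangleq(\hat\alpha-\bar L)\big(8+\sigma^2/(64\ell^2)\big)$, we
have
\[
\hat T_\epsilon\le T_\epsilon
\le\big\lceil\Gamma/\epsilon^{2-\eta}\big\rceil+1
=\sO(1/\epsilon^{2-\eta}).
\]
For $\eta=2$, this bound is independent of $\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lm:sum}, the sequence is bounded, $\Delta x_k\to0$ and
$c(x_k)\to0$. Since $r_k\to0$, \eqref{eq:res} gives
$\nabla_x\sL_0(x_k,\lambda_k)\to0$. The claim follows by continuity.

(ii) Suppose that $(x_k,\lambda_k)$ violates \eqref{eq:test}. By
\eqref{eq:res}, either $\beta\|\Delta x_k\|>\epsilon/2$ or
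$\|c(x_k)\|>\epsilon$. Since $\beta=\epsilon^\eta/2$ and
$\rho\ge32\ell^2/(\sigma^2\beta)$, it follows that
\[
\frac{\beta}{4}\|\Delta x_k\|^2>\frac{\epsilon^{2-\eta}}{8}
\qquad\mbox{or}\qquad
\rho\|c(x_k)\|^2>\frac{64\ell^2}{\sigma^2}\,\epsilon^{2-\eta}.
\]
By Lemma~\ref{lm:sum}, each left-hand side sums over $k\ge2$ to at most
$\hat\alpha-\bar L$. So fewer than $\Gamma/\epsilon^{2-\eta}$ indices
$k\ge2$ violate \eqref{eq:test}, and one of
$k=2,\dots,\lceil\Gamma/\epsilon^{2-\eta}\rceil+1$ must satisfy it.
\end{proof}

\begin{remark}\label{rem}
(i) Theorem~\ref{thm:main} contains \cite[Theorem~2]{XW}, including its
constants. The threshold for $\rho$ in that theorem is \eqref{eq:rho} with
the first and third entries replaced by
\[
\frac{32\max\{\ell+\beta,\ \beta+2M_c\beta/\sigma\}^2}{\sigma^2\beta}
\qquad\mbox{and}\qquad
\frac{16(M_c^2+\sigma^2)R}{\sigma^4},
\]
where $M_c$ bounds $\|\nabla c\|$ on $S$ and $R\ge1$. Every $\rho$ allowed
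there is therefore allowed here. The iteration bound derived there has
$(\hat\alpha-\bar L)\max\{16,\sigma^2/(32\ell^2)\}$ in place of $\Gamma$.
Our constant replaces this maximum by the average of its two entries.

(ii) The Newton-CG estimates of \cite[Section~4]{XW}, which we do not
rederive, need one further fact about the outer loop, namely
\cite[Lemma~4]{XW}. It also follows from the proof above. Assume, as that
lemma does, that $\rho\ge\rho_0+\frac12\|\lambda_0\|^2$. For every $k\ge0$,
\eqref{eq:young} gives $\psi_k\ge Q-1$, while \eqref{eq:start} and
\eqref{eq:close} give $\psi_k(x_k)\le\hat\alpha-1$. Hence
$\{x\mid\psi_k(x)\le\psi_k(x_k)\}\subseteq S$ and
$\psi_k(x_k)-\inf\psi_k\le\hat\alpha-\bar L$, which is the required fact.
\end{remark}

\paragraph{Second-order complexity.}
Second derivatives have not been used so far. A curvature condition on the
subproblems gives \cite[Corollary~1]{XW}, by the same argument as there.

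\begin{corollary}[Second-order complexity]
In the setting of Theorem~\ref{thm:main}, let $\eta\in[1,2]$ and suppose
that
\[
\nabla^2_{xx}\sL_\rho(x_k,\lambda_{k-1})+\beta I\succeq-\frac{\epsilon}{2}I
\qquad\mbox{for all }k\ge1 .
\]
Then $x_{T_\epsilon}$ is an $\epsilon$-2o solution, so such a solution is
found in $\sO(1/\epsilon^{2-\eta})$ outer iterations.
\end{corollary}

\begin{proof}
Let $k=T_\epsilon$, so that $(x_k,\lambda_k)$ satisfies \eqref{eq:test}. By
Step~2 and $\beta\le\epsilon/2$,
\[
\nabla^2_{xx}\sL_0(x_k,\lambda_k)+\rho\nabla c(x_k)\nabla c(x_k)^T
=\nabla^2_{xx}\sL_\rho(x_k,\lambda_{k-1})\succeq-\epsilon I .
\]
The second term on the left vanishes on the null space of
$\nabla c(x_k)^T$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The outer iteration complexity of Proximal AL follows from two inequalities.
The first, \eqref{eq:A}, is the sum of the decrease conditions. The second,
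\eqref{eq:B}, holds because the multipliers stay close to a Lipschitz
function of the primal iterates. Together they keep the iterates in the
level set and bound the number of iterations at which the optimality test
can fail. Full column rank of $\nabla c$ enters only through the map $\mu$,
so an extension to weaker constraint qualifications could begin by seeking a
substitute for that map.

\end{document}
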